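# Limits of aggregating local eigenvectors in distributed PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot distributed PCA, each of $m$ machines holds $n$ observations and sends its leading sample eigenvectors to a server. For the rule that averages the local projection matrices, Fan, Wang, Wang and Zhu bounded the error by a variance term plus a bias term that does not decrease with $m$. We ask whether another rule can remove the bias. For fixed $A\ge2$ and $C_A\le d\le n^{1-1/A}$, we construct two well-conditioned sub-Gaussian distributions on $\mathbb R^d$ whose principal eigenspaces are of order $d/n$ apart, while the laws of their leading $\lfloor d/2\rfloor$ sample eigenvectors are within $n^{-A}$ in total variation. In this range, for fixed rank, bounded condition number and $m\le n^A$, the minimax error over all aggregation rules is therefore of order $\sqrt{d/(mn)}+d/n$. For the first principal component we also give two examples in which the laws coincide exactly, so that even infinitely many machines cannot separate them. With a condition number $\kappa$ above an absolute constant, the first forces an error of order $\min(1,\kappa/n)$ in the plane, which a majority rule matches up to a logarithm. The second forces constant error under symmetric innovation when $d$ and $n$ are large and $n\le c\kappa^2d$.

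## 1 Introduction

Principal component analysis estimates the leading eigenspace of a covariance matrix by that of a sample covariance matrix. Its behavior on a single sample is well understood, both in fixed dimension (Anderson, 1963) and in high dimensions (Cai, Ma and Wu, 2013). When the observations are held at separate sites, a common approach is to run PCA at each site and combine the resulting eigenvectors.

Fan, Wang, Wang and Zhu (2019) analyzed the rule that averages the local rank-$K$ projection matrices and extracts the top $K$ eigenvectors. Consider sub-Gaussian data with condition number $\kappa$ and effective rank $r$, and write $N=mn$. They proved that when $n\gtrsim\kappa^2\sqrt K r$, the error is at most of order
$$\kappa\sqrt{Kr/N}+\kappa^2\sqrt K\,r/n. \tag{1.1}$$
The second term vanishes under a sign symmetry that they call symmetric innovation. Otherwise it restricts the full-sample rate to $m\lesssim n/(\kappa^2r)$ machines.

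Other ways to combine the local output include sign-aligned averaging (Garber, Shamir and Srebro, 2017), Procrustes alignment (Charisopoulos, Benson and Damle, 2021) and eigenvalue weighting (Bhaskara and Wijewardena, 2019). Finer analyses and corrections in spiked models appear in Zheng and Tang (2022), arXiv:2503.03123 and arXiv:2505.22015. Chen, Lee, Li and Yang (2022) remove the restriction on $m$ by using several rounds.

The closest lower bound is that of Garber et al. (2017). They show that sign-aligned averaging can have error of order $\kappa^2/n$, however large $m$ is. Rosenblatt and Nadler (2016) compute the analogous bias of averaged M-estimators. These results concern particular rules. Bounds based on counting bits (Duchi et al., 2014) cover all rules, but do not use the fact that the messages are eigenvectors. A server with many machines sees the whole distribution of the local eigenvectors, and it might infer the bias from the shape of that distribution. To our knowledge, no earlier result excludes this.

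We prove lower bounds for every aggregation rule. For fixed $K$, bounded $\kappa$, polynomially many machines and $d$ polynomially smaller than $n$, both terms of (1.1) are minimax optimal. This remains true if each machine sends half of all its eigenvectors and its $K$th eigenvalue. For $K=1$ we also show that the law of the sample eigenvector does not determine the population eigenvector, whatever the value of $n$. In the plane we find the size of this ambiguity up to a logarithm. There, a better rule does replace $\kappa^2$ in (1.1) by $\kappa\log(2n)$.

Section 2 fixes notation and Section 3 describes the aggregation rules. Section 4 treats the bias term, and Section 5 treats small local samples. Section 6 discusses what remains open. Proofs are collected in Section 7.

## 2 Problem setup

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Constants $c,C$ may change from line to line.

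The observations are i.i.d. and centered, with covariance $\Sigma$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $V_K$ contain the top $K$ eigenvectors. As in Fan et al. (2019), put
$$\kappa(\Sigma)=\frac{\lambda_1}{\lambda_K-\lambda_{K+1}},\qquad r=\frac{\operatorname{Tr}\Sigma}{\lambda_1},\qquad \rho(U,V)=\|UU^T-VV^T\|_F.$$

**Definition 2.1.** Fix a sufficiently large absolute constant $M$. The class $\mathcal P(d,\kappa)$ consists of the centered laws on $\mathbb R^d$ with $\kappa(\Sigma)\le\kappa$ and $\|u^TX\|_{\psi_2}\le M(u^T\Sigma u)^{1/2}$ for all $u$.

Every member has $r\le d$. A law has *symmetric innovation* if, in some eigenbasis of $\Sigma$, it is invariant under changing the sign of any one coordinate.

## 3 Methodology

Each machine forms the sample covariance of its $n$ observations. Its *report* consists of some leading eigenvectors $\hat v_1,\hat v_2,\dots$, each up to sign. An *aggregation rule* is any measurable, possibly randomized, function of the $m$ reports. It may depend on $n,m,d,K$ and $\kappa$.

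Suppose that $P_0,P_1$ have principal eigenspaces $V^0,V^1$, and that their laws for one report are within $\eta$ in total variation. Le Cam's two-point argument gives, for every rule $\widetilde V$,
$$\max_{j=0,1}\mathbb E_j\,\rho(\widetilde V,V^j)\ge\tfrac12\rho(V^0,V^1)(1-m\eta). \tag{3.1}$$
Our task is to make $\eta$ very small, or zero.

We also use one specific rule for $d=2$ and $K=1$. Identify $\mathbb R^2$ with $\mathbb C$, so that a line $\pm v$ corresponds to the unit vector $v^2$.

**Algorithm 1 (majority rule).**

1. Receive $u_\ell=(\hat v_1^{(\ell)})^2$ for $\ell=1,\dots,m$.
2. Let $\Omega$ be the set of unit vectors $\omega$ such that $\omega\cdot u_\ell>0$ for more than half of the machines.
3. Output a unit vector $\tilde v$ whose square points along $\int_\Omega\omega\,d\omega$. Choose it arbitrarily if the integral vanishes.

## 4 Statistical error analysis

### 4.1 The bias term in high dimensions

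In this subsection the report is $(\hat v_1,\dots,\hat v_L,\hat\lambda_K)$, where $L=\lfloor d/2\rfloor\ge K$. Lower bounds for this report also hold for any part of it.

**Theorem 1.** *For every $A\ge2$ there are $c_A,C_A>0$ with the following property. If $C_A\le d\le n^{1-1/A}$, there exist $P_0,P_1\in\mathcal P(d,3)$, both with $r\asymp d$, such that:*

1. *$P_0$ has symmetric innovation;*
2. *their top $K$ eigenspaces satisfy $\rho(V^0,V^1)\ge c_A\,d/n$;*
3. *their report laws are within $n^{-A}/2$ in total variation.*

**Corollary 1.** *Fix $A\ge2$, $K\ge1$ and $\kappa\ge3$. If $d$ is sufficiently large, $d\le n^{1-1/A}$ and $m\le n^A$, then*
$$\inf_{\widetilde V}\ \sup_{P\in\mathcal P(d,\kappa)}\big\{\mathbb E\rho^2(\widetilde V,V_K)\big\}^{1/2}\asymp\sqrt{\frac dN}+\frac dn.$$
*The infimum is over all aggregation rules, and the constants depend only on $A,K,\kappa$.*

In this range, the full-sample rate is attainable if and only if $m\lesssim n/d$. Sending extra eigenvectors, as in the DP5 variant of Fan et al. (2019), does not change the worst-case rate. The server also cannot test from the reports whether symmetric innovation holds.

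We now describe the construction. Let $g\sim N(0,I_{p+2})$, $\iota\sim\mathrm{Bernoulli}(1/3)$ and $(a,b,\sigma)$ be independent, and set
$$Y=\iota\,(a+g_1,\ b+g_2,\ \sigma g_3,\dots,\sigma g_{p+2}). \tag{4.1}$$
Here $(a,b,\sigma)$ has density $1+h$ with respect to the uniform law on $[4,5]\times[-2,2]\times[1,2]$, where $\|h\|_\infty\le1/2$. Write $\Sigma_h=\mathbb EYY^T$. Then $\Sigma_0=\frac19\operatorname{diag}(64,7,\dots,7)$, with eigengap $\Delta_0=19/3$.

Put $H=n^{-1}\sum_iY_iY_i^T-\Sigma_0$. For small $H$, write the top eigenvalue of $\Sigma_0+H$ as $64/9+R_1$ and its eigenvector as $(1,R_2,\dots,R_{p+2})$. With $Q=I-e_1e_1^T$ and $\Gamma=e_1e_1^T+\Delta_0^{-1}Q$, the eigenvalue equation becomes
$$R=\Gamma\{H(e_1+QR)-R_1QR\}. \tag{4.2}$$
For complex $H$ in a spectral-norm ball of absolute radius, this is a contraction near $R=0$. Thus $R(H)$ is holomorphic there, and $|R(H)|\le C\|H\|$. By Cauchy's estimates, its Taylor polynomial $R^{[q]}$ of degree $q\ge2$ satisfies
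$$|R-R^{[q]}|\le C_q\|H\|^{q+1}\qquad(\|H\|\le c_0). \tag{4.3}$$
These constants do not depend on $p$. We set $R=0$ when $\|H\|>c_0$.

By the *moments* of $Y$ we mean the numbers $\mathbb EY_1^iY_2^jY_3^l$ with $l$ even and with positive even degree $i+j+l$. For $\alpha\in\mathbb N^3$ with $|\alpha|=k\ge1$, define the normalized joint cumulant
$$F_\alpha=n^{k-1}\operatorname{cum}_\alpha(R_1^{[q]},R_2^{[q]},R_3^{[q]}).$$

**Lemma 1.** *$F_\alpha$ is a polynomial in $1/n$, $p/n$ and the moments of degree at most $2qk$, with coefficients depending only on $q$ and $\alpha$. If $p\le n$, then $|F_\alpha|\le(2k)^{C_qk}$.*

**Lemma 2.** *Fix $q,J\ge2$ and $0<c_*\le1/2$. There are $c,C>0$ such that, for $C\le p\le n/C$, some $h$ with $\|h\|_\infty\le c_*$ satisfies*
$$\|\Sigma_h-\Sigma_0\|\le Cp/n,\qquad |(\Sigma_h)_{12}|\ge cp/n,$$
*and gives $R^{[q]}$ the same joint cumulants up to order $J$ as $h=0$.*

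The idea is that the bias of $R_2$ is driven by $(p/n)\,\mathbb EY_1Y_2Y_3^2$. This moment also affects the higher cumulants of $R$. However, each of those cumulants contains a new moment of the vector $Y_1Y$, which can be adjusted to cancel the effect. The mean of $R_2$ is then restored by moving the population eigenvector.

Matching moments to prove lower bounds is a familiar device (Lepski, Nemirovski and Spokoiny, 1999). The order $n^{1-k}$ of the cumulants of smooth statistics is classical in fixed dimension (James and Mayne, 1962; Bhattacharya and Ghosh, 1978). Lemma 1 makes it uniform in $p$ by the loop counting used for Wishart moments.

### 4.2 Exact non-identifiability in the plane

Theorem 1 does not cover arbitrarily large $m$. The next result does. Here $K=1$ and the report is $\hat v_1$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\kappa\ge C$, two members of $\mathcal P(2,\kappa)$ give exactly the same law to $\hat v_1$, while*
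$$\rho(V^0,V^1)\ge c\min(1,\kappa/n).$$

The sample eigenvector in the plane records only the direction of a sum of i.i.d. vectors. The proof deforms the characteristic function of this sum along complex rays. The deformation preserves the law of the direction, and the result is still an $n$-fold convolution.

**Theorem 3.** *For all $m,n\ge1$ and $P\in\mathcal P(2,\kappa)$, Algorithm 1 satisfies*
$$\{\mathbb E\rho^2(\tilde v,V_1)\}^{1/2}\le C\kappa\Big(\frac1{\sqrt N}+\frac{\log(2n)}n\Big).$$

Thus Theorem 2 is sharp up to a logarithm. The proof of Theorem 3 controls a median by the Berry–Esseen theorem, an idea used for distributed estimation by Minsker (2019).

## 5 Extension to small local samples

Theorem 5 of Fan et al. (2019) shows that projection averaging can fail under symmetric innovation when $\kappa\asymp1$ and $n\lesssim r$. The next example applies to every rule and recovers the factor $\kappa^2$. Again $K=1$ and the report is $\hat v_1$.

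**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. If $\min(n,d,\kappa)\ge C$ and $n\le c\kappa^2d$, then $\mathcal P(d,\kappa)$ contains two laws with symmetric innovation that have orthogonal leading eigenvectors and give exactly the same law to $\hat v_1$.*

For $K=1$, the condition $n\gtrsim\kappa^2r$ is therefore necessary in the worst case, for any number of machines. Theorem 4 also shows that the gain of a factor $\kappa$ in Theorem 3 cannot hold uniformly in a large fixed dimension.

## 6 Discussion

We have not determined the optimal joint dependence on all the parameters in (1.1). Theorem 1 concerns bounded $\kappa$ and does not produce the factor $\sqrt K$. Its constant depends on $A$, and we do not know whether separation $d/n$ is possible with exactly equal laws when $n\gg d$.

The bounds concern the stated reports, all computed at the same sample size. They do not cover several eigenvalues, further rounds, or corrections computed from local subsamples (Zhang, Duchi and Wainwright, 2013). In the range of Corollary 1, a better rate requires different messages or stronger distributional assumptions.

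## 7 Proofs and technical lemmas

### 7.1 Proof of main results

#### 7.1.1 Proof of Lemma 1

Let $\Pi$ project onto the last $p$ coordinates. Call a tensor *elementary* if it is a tensor product of copies of $e_1$, $e_2$ and $\Pi$, with its slots in any order.

By Wick's formula, $\mathbb EY^{\otimes2j}$ is a linear combination of elementary tensors. One with $i$, $i'$ and $l$ factors of the three types has coefficient $\mathbb EY_1^iY_2^{i'}Y_3^{2l}/(2l-1)!!$. Hence the $j$th cumulant tensor of $YY^T$ is also such a combination. Its coefficients are polynomials, independent of $p$, in the moments of degree at most $2j$. Since $a,b,\sigma$ are bounded, their absolute values sum to at most $(2j)^{Cj}$.

Iterating (4.2) expresses $R^{[q]}$ as a fixed linear combination of words
$$B_0HB_1H\cdots B_{j-1}He_1,\qquad 1\le j\le q,\quad B_i\in\{e_1e_1^T,e_2e_2^T,\Pi\}.$$

We use the formula of Leonov and Shiryaev (1959). It expresses the joint cumulant of $k$ products as a sum over the partitions of all their factors that connect the $k$ products. Each summand is the product of the cumulants of the blocks.

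Take coordinates of $k$ words containing $\ell$ factors $H$ in total, and a connecting partition with $\beta$ blocks. A singleton contributes $\Sigma_h-\Sigma_0$. A block of size $j\ge2$ contributes $n^{1-j}$ times the $j$th cumulant tensor of $YY^T$. After expansion into elementary tensors, each contraction equals $0$ or $p^o$, where $o$ is the number of closed loops of factors $\Pi$.

Form a multigraph on the blocks, with one edge for each pair of consecutive factors $H$ in a word. It is connected and has $\ell-k$ edges. Its cycle space therefore has dimension
$$\nu=\ell-k-\beta+1=\sum_{\text{blocks}}(\text{size}-1)-(k-1). \tag{7.1}$$
The loops are edge-disjoint closed trails in this graph, so $o\le\nu$. The total power of $n$ and $p$ in the term is
$$n^{\beta-\ell}p^o=n^{1-k}(1/n)^{\nu-o}(p/n)^o. \tag{7.2}$$
This proves that $F_\alpha$ is a polynomial of the stated form. There are at most $C_q^k$ choices of words and $(qk)^{qk}$ partitions, which gives the bound. ∎

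#### 7.1.2 Proof of Lemma 2

The law of $R^{[q]}$ is invariant under orthogonal maps of the last $p$ coordinates. Its formal cumulant series is thus a series in $z_1,z_2,|\Pi z|^2$. It suffices to match $F_\alpha$ for $1\le|\alpha|\le J$ with $\alpha_3$ even.

For even $l$, the conditional expectation of $Y_1^iY_2^jY_3^l$ given $(a,b,\sigma)$ is a polynomial whose leading term is a nonzero multiple of $a^ib^j\sigma^l$. These polynomials and the constant $1$ are linearly independent. Every sufficiently small change in the moments of degree at most $2qJ$ is therefore realized by a mean-zero polynomial $h$ with $\|h\|_\infty\le c_*$.

Take as unknowns
$$x_\alpha=\mathbb E\,(Y_1^2)^{\alpha_1}(Y_1Y_2)^{\alpha_2}(Y_1Y_3)^{\alpha_3},$$
with values $x^0$ at $h=0$. They are distinct moments, and none of them is $t=\mathbb EY_1Y_2Y_3^2$. Keep all other moments of degree at most $2qJ$ fixed. Treating $u=1/n$ and $\gamma=p/n$ as independent variables, we must solve
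$$F(x,t,u,\gamma)=F(x^0,0,u,\gamma). \tag{7.3}$$

Consider the Jacobian in $x$ at $(x^0,0,0,0)$. By (7.2), only partitions with $\nu=0$ contribute. For $|\alpha|=k$, (7.1) shows that their blocks have size at most $k$. So no moment of degree above $2k$ occurs.

A moment of degree $2k$ requires a block of size $k$, and then all other blocks are singletons. Singletons vanish at $x^0$. Hence only the linear term $\Gamma He_1$ contributes to derivatives in these moments, and
$$\frac{\partial F_\alpha}{\partial x_{\alpha'}}=\Delta_0^{-\alpha_2-\alpha_3}\,\mathbf 1\{\alpha=\alpha'\}\qquad\text{for }|\alpha'|\ge|\alpha|.$$
The Jacobian is triangular and invertible. By the implicit function theorem, (7.3) has a solution near $x^0$ for a fixed small $t>0$ and all sufficiently small $u,\gamma$.

It remains to find the change in covariance. Only the entries $(1,1)$, $(1,2)$ and $(2,1)$ of $\Sigma_h$ have changed. Since $u\le\gamma$, the equations with $k=1$ give $R^{[q]}(\Sigma_h-\Sigma_0)=O(\gamma)$. The linear part is injective on these symmetric matrices, so $\|\Sigma_h-\Sigma_0\|=O(\gamma)$.

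The terms of $R_2$ of degree at most two are
$$\Delta_0^{-1}H_{21}+\Delta_0^{-2}\Big(\sum_{j\ge2}H_{2j}H_{j1}-H_{11}H_{21}\Big).$$
Each term of degree at least three has expectation $O(\gamma^2)$. Indeed, its partitions have either $\nu\ge2$, or $\nu=1$ and a singleton, or at least three singletons. At $h=0$, symmetry gives $\mathbb ER_2^{[q]}=0$. Thus (7.3) implies
$$0=\Delta_0^{-1}(\Sigma_h)_{12}+\Delta_0^{-2}t\gamma+O(u+\gamma^2).$$
When $p$ and $n/p$ are large, this yields $|(\Sigma_h)_{12}|\ge t\gamma/(2\Delta_0)$. ∎

#### 7.1.3 Proof of Theorem 1

Set $p=d-L-1$ and $q=\lceil2A(A+3)\rceil$. We compare $h=0$ with the function from Lemma 2, for a small absolute $c_*$ and a value $J=J(A)$ chosen below. Taking $C_A$ large makes $n$, $p$ and $n/p$ as large as needed. Call a probability *negligible* if it is at most $\exp(-n^c)$ for some $c=c(A)>0$.

**Step 1: a statistic with small higher cumulants.** Let $\mu=\mathbb ER^{[q]}$, which is the same under both laws and satisfies $\Pi\mu=0$. Put $W=\sqrt n(R^{[q]}-\mu)$. For a small $\epsilon_0$ chosen below, define $U\in\mathbb R^D$ and $\delta$ as follows.

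- If $p\le n^{\epsilon_0}$, let $U=W$, $D=p+2$ and $\delta=n^{-1/2}$.
- Otherwise let $D=3$, $\delta=p^{-1/2}$ and
$$U=\big(W_1,\ W_2,\ p^{-1/2}(|\Pi W|^2-\mathbb E|\Pi W|^2)\big).$$

Apply Lemma 2 with $2J$ in place of $J$. The two laws of $U$ then have equal cumulants up to order $J$. We claim that every joint cumulant of order $k\ge2$ satisfies
$$|\operatorname{cum}(U_{i_1},\dots,U_{i_k})|\le(2k)^{C_1k}\delta^{k-2}, \tag{7.4}$$
where $C_1\ge1$ depends only on $q$.

By Lemma 1 and orthogonal invariance, the $j$th cumulant tensor of $W$ is a combination of elementary tensors with absolute coefficient sum at most $(2j)^{Cj}n^{1-j/2}$. This settles the first case.

In the second case, take $k_0$ entries from $(W_1,W_2)$ and $k_1$ copies of $|\Pi W|^2$, and apply the Leonov–Shiryaev formula again. Singletons vanish because $W$ is centered. Since $p\le n$, a partition with $\beta$ blocks carries a factor at most $p^{\beta-k_0/2-k_1}$. Its graph is connected with $k_1$ edges, so it has at most $k_1-\beta+1$ loops. After division by $p^{k_1/2}$, the total power is at most $p^{1-k/2}$. This proves (7.4).

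Let $\epsilon_1$ be the constant of Lemma 3 for this $C_1$, and set $\epsilon_0=\epsilon_1/30$. In both cases $\delta\le n^{-\epsilon_0/2}$. Choose $J$ so that $\epsilon_0(3J/4-2)/2\ge A+1$.

Let $\widetilde U$ be the same function of $R$ as $U$ is of $R^{[q]}$.

**Step 2: the law of $\widetilde U$ is smooth.** We show that, under either law and apart from negligible mass, $\widetilde U$ has a density $f$ with
$$\|\partial^\alpha f\|_1\le C_{|\alpha|}D^{2|\alpha|}\quad\text{for all }\alpha. \tag{7.5}$$

Write the $n$ Gaussian vectors in (4.1) as $g^{(i)}=z/\sqrt n+\check g^{(i)}$, where $z=n^{-1/2}\sum_ig^{(i)}$. Condition on the residuals $\check g^{(i)}$ and on all $(\iota_i,a_i,b_i,\sigma_i)$. Then $z$ is still standard normal.

Let $Y_i^0$ be the value of $Y_i$ at $z=0$, and put $y_0=n^{-1}\sum Y_i^0$ and $y_1=n^{-1}\sum\sigma_iY_i^0$. Then
$$H(z)=H(0)+n^{-1/2}\{T(z)+T(z)^T\}+H_2(z),\qquad T(z)=(I-\Pi)zy_0^T+\Pi zy_1^T,$$
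where $H_2$ is quadratic and $\|H_2(z)\|\le4|z|^2/n$.

Set $\tau^2=\max(p,n^{\epsilon_0})$ and $\varepsilon_n=\tau/\sqrt n\le n^{-1/(2A)}$. We use standard concentration (Vershynin, 2012): for sub-Gaussian vectors of dimension $O(\tau^2)$, with $\tau^2\le n$, the sample mean and second moment deviate by at most $C\varepsilon_n$ with probability $1-Ce^{-\tau^2}$. Also $|z|\le3\tau$ except with negligible probability. At $h=0$ we have $\mathbb EY=\frac32e_1$ and $\mathbb E\sigma Y=\frac94e_1$. So, outside a negligible event,
$$\|H(0)\|\le C\varepsilon_n,\qquad |y_0-\tfrac32e_1|+|y_1-\tfrac94e_1|\le Cc_*,$$
with $C$ absolute.

It follows that $\Psi(z)=\sqrt n\{R(H(z))-\mu\}$ is holomorphic on the complex ball $|z|\le20\tau$. On that ball,
$$\|\nabla\Psi-G\|\le Cc_*,\qquad G=\Gamma\operatorname{diag}(3,\tfrac32,\tfrac94,\dots,\tfrac94). \tag{7.6}$$
In the first case, Lemma 4 with radius $10\tau$ gives (7.5) conditionally.

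In the second case, write $\Pi z=\chi\omega$ with $|\omega|=1$, and condition on $\omega$ as well. We have $|\Pi\Psi(0)|\le C\sqrt p$. Since $\omega$ is uniform, $|\omega^T\Pi\Psi(0)|\le c_*\sqrt p$ outside a negligible event. Regard $\widetilde U$ as a function of $x=(z_1,z_2,\chi-\sqrt p)$, extending the squared norm bilinearly to complex arguments. For $|x|\le2p^{1/4}$, (7.6) gives
$$\Pi\Psi=\Pi\Psi(0)+G_{33}\sqrt p\,\omega+O(c_*\sqrt p).$$
The Jacobian of $x\mapsto\widetilde U$ is therefore $\operatorname{diag}(G_{11},G_{22},2G_{33}^2)+O(c_*)$. Lemma 4 applies with radius $p^{1/4}$. In both cases, averaging over the conditioning proves (7.5).

**Step 3: total variation.** Put $B=\delta^{-\epsilon_1/2}$. Then $D^3\le B^{1/2}$ for large $n$. Fix an even Schwartz probability density $\phi$ whose Fourier transform is supported in $[-1,1]$. Let $\mathcal K$ denote convolution with $\prod_{i\le D}B\phi(Bx_i)$. By (7.5), for a sufficiently large $j=j(A)$,
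$$\|(I-\mathcal K)^jf\|_1\le(CD/B)^j\max_{|\alpha|=j}\|\partial^\alpha f\|_1\le C_jB^{-j/2}\le n^{-A-1}.$$

Given a measurable $\varphi$ with $|\varphi|\le1$, put $\psi=\varphi-(I-\mathcal K)^j\varphi$. Under either law,
$$|\mathbb E\varphi(\widetilde U)-\mathbb E\psi(\widetilde U)|\le Cn^{-A-1}.$$
The function $\psi$ is bounded by $2^j$ and has spectrum in $[-B,B]^D$. Bernstein's inequality for band-limited functions gives $\|\partial^\alpha\psi\|_\infty\le2^jB^{|\alpha|}$.

Outside a negligible event, $\|H\|\le C\varepsilon_n$. Hence (4.3) and $B\le n$ give
$$|\mathbb E\psi(\widetilde U)-\mathbb E\psi(U)|\le Cn^2\varepsilon_n^{q+1}+n^{-A-1}\le Cn^{-A-1}.$$
By Lemma 3, the two values of $\mathbb E\psi(U)$ differ by at most $Cn^{-A-1}$. The laws of $\widetilde U$ are thus within $Cn^{-A-1}$ in total variation. The same holds for $R$, because in the second case the direction of $\Pi R$ is uniform given $\widetilde U$.

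**Step 4: the full reports.** Split $\mathbb R^d$ into blocks of dimensions $p+2$, $K-1$ and $L-K$. Each observation selects one block uniformly and is zero on the others.

- On the first block it is $Y$, with $\iota$ the selection indicator.
- On the second block it is $N(0,30I)$.
- On the third block it is $N(0,9I)$.

An empty block gives the zero vector. Finally multiply the observation by an independent random sign.

All covariance eigenvalues lie between absolute constants, so both laws satisfy the sub-Gaussian condition and have $r\asymp d$. At $h=0$ the law has symmetric innovation. Its eigenvalues are $10$, $64/9$, $3$ and $7/9$, with multiplicities $K-1$, $1$, $L-K$ and $p+1$. Both laws therefore have $\kappa(\Sigma)\le3$. Their top $K$ eigenspaces differ only in the $K$th eigenvector, so
$$\rho(V^0,V^1)\ge c|(\Sigma_h)_{12}|\ge c_Ad/n.$$

The sample covariance is block diagonal. Outside a negligible event, $R$ determines $(\hat v_K,\hat\lambda_K)$, and the other reported eigenvectors are the ordered eigenbases of the two Gaussian blocks. Those bases are uniformly distributed and independent of each other and of $R$. The report laws are therefore within $Cn^{-A-1}\le n^{-A}/2$. ∎

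#### 7.1.4 Proof of Corollary 1

Theorem 4 of Fan et al. (2019) bounds the $\psi_1$ norm of the error of projection averaging by a constant times (1.1), provided $n\ge C\kappa^2\sqrt Kr$. This gives the upper bound.

Theorem 1 and (3.1) give the lower bound $cd/n$. For Gaussian data with $\Sigma=I+V_KV_K^T$ and $2K\le d\le N$, Theorem 8 of Cai et al. (2013) gives minimax squared risk at least $cKd/N$, even with access to all observations. These laws belong to $\mathcal P(d,2)$. ∎

#### 7.1.5 Proof of Theorem 2

For $X\in\mathbb C$ put $\zeta=X^2$. Then
$$XX^T=\frac{|\zeta|}2I+\frac12\begin{pmatrix}\zeta_1&\zeta_2\\ \zeta_2&-\zeta_1\end{pmatrix}. \tag{7.7}$$
Thus $\hat v_1^2$ is the direction of $S=\sum_{i\le n}\zeta_i$. Likewise $V_1^2$ is the direction of $\mathbb E\zeta$, and the eigengap is $|\mathbb E\zeta|$. We construct two laws for $\zeta$ and take $X=\pm\sqrt\zeta$ with a random sign.

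**The two laws.** For $0<\mu\le1$, let $f_0(x)=\frac14e^{-|x_1-\mu|-|x_2|}$. Its characteristic function is
$$\varphi_0(\xi)=\frac{e^{i\mu\xi_1}}{(1+\xi_1^2)(1+\xi_2^2)}.$$
For a small absolute constant $\epsilon>0$, define
$$k(\xi)=i\xi_2(1+\xi_1^2)(1+\xi_2^2)e^{-|\xi|^2},\qquad s=1+\epsilon k,$$
$$\varphi_1(\xi)=\Big(1+\frac{\xi\cdot\nabla s(\xi)}{s(\xi)}\Big)^{1/n}\varphi_0\big(s(\xi)\xi\big), \tag{7.8}$$
where the root is given by the binomial series.

We check that $\varphi_1$ is a characteristic function. Let $\mathcal A$ be the real Banach algebra of Fourier transforms of real signed measures $\nu$, with norm $\int e^{|x_1|+|x_2|}\,d|\nu|$. It contains every polynomial times a centered Gaussian that satisfies $\varphi(-\xi)=\overline{\varphi(\xi)}$. In particular it contains $k$, $\xi\cdot\nabla k$, $i\xi_1k$ and
$$w_j=\frac{\xi_j^2(2k+\epsilon k^2)}{1+\xi_j^2},\qquad j=1,2,$$
all with norms bounded by an absolute constant. Now
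$$\frac{\varphi_1}{\varphi_0}=\Big(1+\frac{\epsilon\,\xi\cdot\nabla k}{1+\epsilon k}\Big)^{1/n}\frac{e^{i\mu\epsilon\xi_1k}}{(1+\epsilon w_1)(1+\epsilon w_2)}.$$
Expanding in power series shows that this equals $1+\hat\nu$, with $\|\hat\nu\|_{\mathcal A}\le C\epsilon\le1/2$ uniformly in $n$ and $\mu$.

Since $f_0(x-y)\le f_0(x)e^{|y_1|+|y_2|}$, the function $f_1=f_0+f_0*\nu$ satisfies
$$\tfrac12f_0\le f_1\le\tfrac32f_0. \tag{7.9}$$
Near the origin, $\varphi_1/\varphi_0=1+i\epsilon\xi_2/n+O(|\xi|^2)$. Hence $f_1$ is a probability density with mean $(\mu,\epsilon/n)$, whereas $f_0$ has mean $(\mu,0)$.

By (7.7) and (7.9), both laws of $X$ are uniformly sub-Gaussian, with covariance eigenvalues between absolute constants. Their eigengaps are at least $\mu$. Taking $\mu=C/\kappa$ places both in $\mathcal P(2,\kappa)$, and
$$\rho(V^0,V^1)=\sqrt2\sin\Big(\tfrac12\arctan\frac{\epsilon}{n\mu}\Big)\ge c\min(1,\kappa/n).$$

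**Equality of the report laws.** Fix a unit vector $\omega$. Put $F(z)=\varphi_0(z\omega)^n$ and $z(t)=t\,s(t\omega)$. Since $k$ is purely imaginary and $\epsilon$ is small, the path $z(t)$ lies for $t>0$ in the half-strip $\{\operatorname{Re}z>0,\ |\operatorname{Im}z|<1\}$. The function $F(z)/z$ is holomorphic there. By (7.8),
$$\varphi_1(t\omega)^n\,\frac{dt}t=F(z(t))\,\frac{dz(t)}{z(t)}.$$
We have $z(t)/t\to1$ as $t\to0$, and $z(t)-t\to0$ as $t\to\infty$. Cauchy's theorem gives
$$\int_0^\infty\{\varphi_1(t\omega)^n-\varphi_0(t\omega)^n\}\frac{dt}t=0. \tag{7.10}$$

For nonzero real $x,y$,
$$\int_0^\infty(e^{itx}-e^{ity})\frac{dt}t=\log|y/x|+\frac{i\pi}2(\operatorname{sgn}x-\operatorname{sgn}y).$$
The truncated integrals are bounded by $C(1+|\log|x||+|\log|y||)$. Under both laws, $\omega\cdot S$ has a bounded density and exponential tails. Dominated convergence in (7.10) therefore shows that $\mathbb E\log|\omega\cdot S|$ and $\mathbb E\operatorname{sgn}(\omega\cdot S)$ are the same under both laws, for every $\omega$.

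As functions of the angle of $\omega$, these are the convolutions of the law of $\arg S$ with $\log|\cos|$ and with $\operatorname{sgn}\cos$, up to an additive constant in the first. The Fourier coefficients of $\log|\cos|$ are nonzero at every nonzero even frequency. Those of $\operatorname{sgn}\cos$ are nonzero at every odd frequency. The two laws of $\arg S$ thus have the same Fourier coefficients, so they coincide. ∎

#### 7.1.6 Proof of Theorem 3

Scale so that $\lambda_1=1$, and use (7.7) with $\mu=\mathbb E\zeta$. Then $|\mu|\ge1/\kappa$. For a unit vector $\omega$, the variable $\xi=\omega\cdot(\zeta-\mu)$ has bounded $\psi_1$ norm. Let $s^2$ be its variance and $\bar\xi$ the mean of $n$ copies. We claim that, for $0<\eta\le1/4$,
$$\mathbb P(\pm\bar\xi\ge b_\eta)\le\tfrac12-\eta,\qquad b_\eta=C\Big(\frac{\log(2n)}n+\frac\eta{\sqrt n}\Big). \tag{7.11}$$

Put $x=b_\eta\sqrt n/s$. If $x\ge2$, Chebyshev's inequality suffices. Otherwise $s^2\ge1/n$, and truncation at $C\log(2n)$ gives $\mathbb E|\xi|^3\le Cs^2\log(2n)$. The Berry–Esseen theorem then bounds the probability by
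$$\frac12-\frac x5+\frac{C\log(2n)}{s\sqrt n}.$$
Since $s$ is bounded, a large constant in $b_\eta$ proves (7.11).

Let $Z$ be the largest deviation, over open half-circles, between the empirical and true laws of the $u_\ell$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(Z>t)\le Ce^{-cmt^2}$. Put $\Omega_0=\{\omega:\omega\cdot\mu>0\}$. Since $\int_{\Omega_0}\omega\,d\omega=2\mu/|\mu|$, the error is at most a constant times the length of $\Omega\triangle\Omega_0$.

If $Z\le1/8$, apply (7.11) with $\eta=Z+1/(8\sqrt m)$. It shows that $\Omega$ and $\Omega_0$ agree wherever $|\omega\cdot\mu|\ge b_\eta$. Thus $\rho\le C\kappa b_\eta$, whose second moment is of the required order.

For the remaining event, let $\bar\theta$ be the average angle between $u_\ell$ and $\mu$. More than half of the angles are at most $3\bar\theta$, so $\rho\le C\bar\theta$ always. Each angle is at most $C\kappa|S/n-\mu|$, whence $\mathbb E\bar\theta^4\le C\kappa^4/n^2$. By Cauchy–Schwarz,
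$$\mathbb E\rho^2\mathbf 1\{Z>1/8\}\le C\kappa^2n^{-1}e^{-cm}\le C\kappa^2/N.\qquad∎$$

#### 7.1.7 Proof of Theorem 4

Let $p=\lfloor\min(d/2,c'n)\rfloor$ for a small absolute $c'$, and put $x=\sqrt{p/n}$. Let $\eta\le1/4$ be a constant chosen below. For $\Delta>0$, define $X\in\mathbb R^{p+2}$ by
$$X=\begin{cases}\pm\sqrt{(1+\Delta)/(1/2-\eta)}\;e_1&\text{with probability }1/2-\eta,\\ N(0,\eta^{-1}e_2e_2^T)&\text{with probability }\eta,\\ N(0,2\Pi)&\text{with probability }1/2,\end{cases}$$
where the sign is fair. Pad it with zeros to dimension $d$. This law has symmetric innovation, and its nonzero covariance eigenvalues are $1+\Delta,1,\dots,1$. Its sub-Gaussian constant depends only on $\eta$.

Let $n_1,n_2,n_3$ count the observations of each type. Let $T_j$ be the top eigenvalue of the corresponding block of the sample covariance, and let $q_j(\Delta)$ be the probability that $T_j$ is the largest. Ties for the maximum have probability zero, so $q_j$ is continuous. The report is $\pm e_1$, $\pm e_2$ or uniform in the third block, with probabilities $q_1,q_2,q_3$.

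Take $\Delta=x/2$. Evaluate the third block at the bisector of its first coordinate vector and the direction of the off-diagonal part of its first column. This gives
$$T_3\ge\frac2n\Big\{\frac{\chi^2_{n_3}+\chi^2_{n_3-1}}2+\chi_{n_3}\chi_{p-1}\Big\}\qquad(n_3\ge1),$$
for chi variables with the indicated degrees of freedom. The right side concentrates near $1+\sqrt2x$. Binomial and chi-square tail bounds yield
$$q_1\le\mathbb P(T_1\ge1+x)+\mathbb P(T_3\le1+x)\le Ce^{-c_1p},$$
with $C$ and $c_1$ independent of $\eta$.

Now condition on any value $n_2\ge\eta n(1+10x)$. Then $T_2=\chi^2_{n_2}/(\eta n)\ge1+10x$ with probability at least an absolute constant. The conditional means of $n_1$ and $n_3$ do not exceed their unconditional means. An $n_3\times p$ standard Gaussian matrix has norm at most $\sqrt{n_3}+2\sqrt p$ with probability at least $1-e^{-p/2}$. Hence $\max(T_1,T_3)<1+10x$ with conditional probability at least $1/2$, independently of $T_2$.

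Slud's inequality (1977) states that, for $\eta\le1/4$ and integers $n\eta\le k\le n$,
$$\mathbb P(n_2\ge k)\ge\mathbb P\Big(N(0,1)\ge\frac{k-n\eta}{\sqrt{n\eta(1-\eta)}}\Big).$$
It follows that $q_2\ge ce^{-C\eta p}$ when $p\ge1/\eta$. Choose $\eta$ so that $C\eta\le c_1/2$. Then $q_2>q_1$ for large $p$.

As $\Delta\to\infty$, we have $q_1\to\mathbb P(n_1>0)>1/2$. By continuity, $q_1=q_2$ for some $\Delta\ge x/2$. At this value, exchanging the first two coordinates preserves the report law and moves the leading population eigenvector from $e_1$ to $e_2$. Finally, the assumptions give $\kappa(\Sigma)\le1+2\sqrt{n/p}\le\kappa$. ∎

### 7.2 Technical lemmas

The first lemma adapts the truncated cumulant series of Saulis and Statulevičius (1991).

**Lemma 3.** *Let $U,U'$ be centered random vectors in $\mathbb R^D$ that satisfy (7.4) and have equal cumulants up to order $J\ge2$. Put $\epsilon_1=1/(15C_1+5)$. Suppose that $DB\le\delta^{-\epsilon_1}$ and $\|\partial^\alpha\psi\|_\infty\le B^{|\alpha|}$ for all $\alpha$. Then, for $\delta\le\delta_0(C_1,J)$,*
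$$|\mathbb E\psi(U)-\mathbb E\psi(U')|\le C\delta^{3J/4-2}.$$

*Proof.* Work in the Banach space with norm $\sup_\alpha B^{-|\alpha|}\|\partial^\alpha\psi\|_\infty$. The operators $\partial_i$ commute and have norm at most $B$. Define
$$L_k=\frac1{k!}\sum_{i_1,\dots,i_k}\operatorname{cum}(U_{i_1},\dots,U_{i_k})\,\partial_{i_1}\cdots\partial_{i_k}.$$
Put $T=\delta^{-\epsilon_1}$ and $s=2\lceil T^3\rceil$. By (7.4), $\|L_k\|\le\{(2k)^{C_1}T\}^k\delta^{k-2}$. Hence $\|L_2\|\le CT^2$, and
$$2^k\|L_k\|\le\delta^{3k/4-2}\qquad(3\le k\le s). \tag{7.12}$$

Write $\exp(\sum_{k=2}^sz^kL_k)=\sum_kz^kG_k$. Cauchy's estimate on $|z|=2$ gives $\|G_k\|\le e^{CT^2}2^{-k}$. For $k\le s$, the moment–cumulant relation gives $G_k=\mathbb E(U\cdot\partial)^k/k!$. The same estimate for scalar series gives $\mathbb E(TU_i)^s/s!\le e^{CT^2}2^{-s}$.

The Taylor remainder of $\psi(U)$ after degree $s-1$ is at most $(B\sum_i|U_i|)^s/s!$. Minkowski's inequality now yields
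$$\mathbb E\psi(U)=\big(e^{L_2}e^{L_3+\dots+L_s}\psi\big)(0)+O(e^{CT^2}2^{-s}).$$
The error is smaller than any fixed power of $\delta$. The operator $e^{L_2}$ is convolution with a Gaussian law, so it is a contraction, and it is the same for $U$ and $U'$. By (7.12), the remaining factors differ in norm by at most $C\sum_{k>J}\delta^{3k/4-2}$. ∎

**Lemma 4.** *Let $\varrho\ge1$. Let $x\in\mathbb R^D$ have independent coordinates, each either standard normal or distributed as $\chi_p-\sqrt p$ with $\sqrt p\ge2\varrho$. Let $\Phi:\mathbb R^D\to\mathbb R^D$ be measurable, with a holomorphic extension to the complex ball of radius $2\varrho$. Suppose that on this ball $\|\nabla\Phi-G\|\le1/(2C_0)$, where $G$ is a real matrix with $\|G^{-1}\|\le C_0$. Then, apart from mass at most $\mathbb P(|x|>\varrho/2)$, the law of $\Phi(x)$ has a smooth density $f$ with*
$$\|\partial^\alpha f\|_1\le C(k,C_0)D^{2k},\qquad k=|\alpha|.$$

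*Proof.* Write the density of $x$ as $e^{-V}$. On the real ball of radius $\varrho$, each partial derivative of $V$ of order $j\ge1$ is at most $C_j(1+|x|)$ in absolute value. Let $g(x)=\vartheta(|x|^2/\varrho^2)e^{-V(x)}$, where $\vartheta$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$.

The map $\Phi$ is a diffeomorphism on the real ball. Let $f$ be the image of $g$ under it. Put $v_i=(\nabla\Phi)^{-1}e_i$. These vector fields are holomorphic with norm at most $2C_0$. By Cauchy's estimates, each partial derivative of their entries is bounded on the support of $g$, independently of $D$.

Integration by parts shows that $\partial_if$ is the image of $\operatorname{div}(gv_i)$. After $k$ iterations there are at most $C_kD^k$ terms, each bounded by $C(k,C_0)(1+|x|)^ke^{-V}$. Since $\mathbb E(1+|x|)^k\le C_kD^{k/2}$, the bound follows. ∎
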